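# Root-n inference on the innovation distribution in AR-ARCH models with rough but scale regular mean and volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonparametric AR-ARCH models with a $d$-dimensional regressor, geometric mixing and a smooth, rapidly decreasing innovation density. Our aim is to estimate the innovation distribution at rate $\sqrt n$, and to test it for normality, when the mean and volatility functions are rough. We combine residual empirical distribution functions for several bandwidths, with weights chosen from the data. The combination has the classical first order expansion if, near a fixed cube, mean, volatility and regressor density are smooth functions of a typical path of a Gaussian field. The covariance of the field must be regular off the diagonal and have a power expansion at the diagonal, as Matérn covariances do. Every positive Hölder exponent and every $d$ are allowed, and nothing about the field is used except a lower bound on that exponent. The result covers models of order one with independent covariates and gives an asymptotically distribution-free Cramér–von Mises test. If the power expansion is dropped, no estimator is $\sqrt n$-consistent for exponents below $\min(1,d/4)$.

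## 1 Introduction

In an AR-ARCH model $X_t=m(Z_t)+\sigma(Z_t)\varepsilon_t$, the regressor $Z_t\in\mathbb R^d$ consists of past values and covariates. Prediction intervals and conditional quantiles depend on the distribution function $F$ of the innovations. One would therefore like to estimate $F$, and to check whether it is Gaussian, while assuming little about $m$ and $\sigma$. Neumeyer & Selk (2012) base such a test on the expansion

$$
\hat F(y)=\frac1n\sum_{t=1}^n\Big(1\{\varepsilon_t\le y\}+f(y)\varepsilon_t+\frac{yf(y)}2(\varepsilon_t^2-1)\Big)+o_P(n^{-1/2}) \tag{1.1}
$$

of a residual empirical distribution function, where $f=F'$. They take $Z_t=X_{t-1}$ and assume four derivatives. They conjecture that (1.1) persists for more regressors under sufficient smoothness. Related expansions are due to Akritas & Van Keilegom (2001), Müller, Schick & Wefelmeyer (2009), Neumeyer & Van Keilegom (2010) and Selk & Neumeyer (2013). The required smoothness grows with the dimension. For instance, Chown (2016) needs Hölder smoothness $s>3d/2$.

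This is not merely technical. With bandwidth $h$, second order terms of size $h^{2s}+(nh^d)^{-1}$ appear, and these can be $o(n^{-1/2})$ only if $s>d/2$. For $s<d/4$, minimax bounds exclude $\sqrt n$-consistency in many problems of this type; see Bickel & Ritov (1988), Robins, Tchetgen Tchetgen, Li & van der Vaart (2009) and Shen, Gao, Witten & Han (2020). Recent work on the slower worst case rates includes Aronow & Lopatto (2026) and Dobriban, Mukherjee, Robins & Wang (2026).

We show that this barrier is absent for the usual random models of rough functions. For every $s>0$ and every $d$ we construct one estimator that satisfies (1.1), for the observations with $Z_t$ in a fixed cube, whenever mean, volatility and regressor density are jointly *scale regular* with exponent $s$ (Theorem 2.4). We then prove that almost every path of a Matérn, powered exponential or fractional Brownian field is scale regular, as are all smooth functions of finitely many such paths (Theorem 2.7). The number of fields, their covariances and the transformation are all unknown. In contrast to almost everywhere results of Doob's type (see Ritov, Bickel, Gamst & Kleijn (2014)), the procedure involves no prior. The same estimator serves an infinite-dimensional family of laws.

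The reason is that the large bias is an average over about $h^{-d}$ regions. Up to an error of order $h^{d/2+s}$ it is a finite sum of powers of $h$, possibly with logarithmic factors. The exponents are unknown, but the sum can still be removed by extrapolation. Ordinary undersmoothing then makes the error negligible.

Extrapolation with known exponents is the generalized jackknife of Schucany, Gray & Owen (1971). Cattaneo, Crump & Jansson (2013) and Berrett, Samworth & Yuan (2019) use it with expansions that come from differentiability. Schafgans & Zinde-Walsh (2010) combine bandwidths under unknown smoothness. Our choice of weights follows the idea of the sequence transformations of Shanks (1955) and Scieur, d'Aspremont & Bach (2016). The averaging effect is familiar from quadratic variations of Gaussian fields (Istas & Lang (1997), Anderes (2010)). The closest $\sqrt n$-results that we know concern the variance of Gaussian noise added to a field with a parametric covariance; see Tang, Zhang & Banerjee (2021).

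Our results are pointwise in $(m,\sigma)$, and they require geometric mixing and a Schwartz innovation density. We verify all conditions for models of order one with independent covariates. Rough dependence on several lags remains open (Remark 2.9).

The estimator and the test are presented in section 2.1. Section 2.2 treats Gaussian fields and section 2.3 gives the lower bound. Other functionals are considered in section 3. The technical assumptions are collected in appendix A.

## 2 Main results

### 2.1 AR-ARCH model

We observe $(Z_t,X_t)$, $t=1,\dots,n$, from a stationary process with

$$
X_t=m(Z_t)+\sigma(Z_t)\varepsilon_t. \tag{2.1}
$$

The innovation $\varepsilon_t$ has distribution function $F$, mean zero and variance one. It is independent of $Z_t$ and all earlier observations. Let $f_Z$ be the density of $Z_t$. Fix a compact cube $I\subset\mathbb R^d$ and put $Q=[-\frac12,\frac12]^d$. Throughout, smooth means infinitely differentiable.

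**Definition 2.1.** Let $0<s\le1$. A vector valued function $\theta$, defined near $I$, is *scale regular with exponent $s$* if it is Hölder continuous with exponent $s$ and the following holds. For every $r\in\mathbb N$ and every smooth $\Psi$, the structure function

$$
J(h)=\int_I\int_{Q^r}\Psi\big(\theta(z),\theta(z+hu_1),\dots,\theta(z+hu_r)\big)\,du\,dz
$$

satisfies, as $h\to0$ through powers of two,

$$
J(h)=J(0)+\sum_i c_i\,h^{\alpha_i}(\log h)^{\nu_i}+O(h^{d/2+s}). \tag{2.2}
$$

Here the sum is finite, $\alpha_i>0$ and $\nu_i\in\mathbb N_0$.

Smooth functions are scale regular by Taylor's formula. For $d=1$, so is every function with Hölder exponent above $1/2$, for some $s>0$ and with an empty sum. A smooth function of a scale regular function is again scale regular. Rough examples follow in section 2.2.

We now define the estimator. Let $\ell=\lceil\log^2n\rceil$ and $n_0=\lfloor n/\log^3n\rfloor$. The observations at times $\ell,2\ell,\dots,n_0\ell$ form the *pilot sample*. With $V_t=(1,X_t,X_t^2)^\top$ put

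$$
S_h(z)=\frac1{n_0h^d}\sum_{i=1}^{n_0}1\{Z_{i\ell}\in z+hQ\}\,V_{i\ell}. \tag{2.3}
$$

Writing $S_h=(S_{h,0},S_{h,1},S_{h,2})^\top$, the kernel estimators are $\hat m_h=S_{h,1}/S_{h,0}$ and $\hat\sigma_h^2=S_{h,2}/S_{h,0}-\hat m_h^2$. Undefined expressions are given arbitrary values. Let

$$
\mathcal T=\{t:(n_0+1)\ell\le t\le n,\ Z_t\in I\},\qquad N=|\mathcal T|,
$$

so that $N/n\to P(Z_1\in I)$ in probability. For $t\in\mathcal T$ form the residuals $e_t=(X_t-\hat m_h(Z_t))/\hat\sigma_h(Z_t)$. Bars denote averages over $\mathcal T$. With $s_e^2=\overline{e^2}-\bar e^2$ define

$$
\hat F_h(y)=\frac1N\sum_{t\in\mathcal T}1\{e_t\le\bar e+s_ey\}.
$$

Choose $\gamma$ with

$$
\frac1{d+2s}<\gamma<\frac1d. \tag{2.4}
$$

Let $h_0$ be the power of two in $(n^{-\gamma}/2,n^{-\gamma}]$. Put $k=\lceil\log\log n\rceil$ and $h_j=2^{-j}h_0$ for $0\le j\le 2k$. Among all $\omega\in\mathbb R^{k+1}$ with $\sum_i\omega_i=1$ and $\sum_i|\omega_i|\le\log n$, let $\hat\omega$ minimize

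$$
\max_{1\le j\le k}\Big\|\sum_{i=0}^k\omega_i\big(\hat F_{h_{i+j}}-\hat F_{h_i}\big)\Big\|_\infty. \tag{2.5}
$$

This is a finite linear program. It selects the combination that reacts least when all bandwidths are halved repeatedly. Our estimator is

$$
\hat F=\sum_{i=0}^k\hat\omega_i\hat F_{h_i}.
$$

In the rest of this subsection $h$ ranges over $h_0,\dots,h_{2k}$. Positive constants $c,C$ may change from line to line. A term is called *negligible* if it is $O_P(n^{-1/2-c})$ for some $c>0$, uniformly in $h$ and $y$. By (2.4),

$$
\delta:=\max_h\big(h^s+(n_0h^d)^{-1/2}\big)=O(n^{-c}),\qquad h_0^{d/2+s}=O(n^{-1/2-c}). \tag{2.6}
$$

By assumption (X), we may treat the pilot observations as independent of each other and of the observations from time $(n_0+1)\ell$ on. This changes the joint law by at most $n_0\beta(\ell)\to0$ in total variation, and we do so from now on.

Let $\mathcal P$ be the set of finite linear combinations, with coefficients not depending on $n$ or $h$, of the terms

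$$
(n_0h^d)^{-l}h^\alpha(\log h)^\nu,\qquad l,\nu\in\mathbb N_0,\quad\alpha\ge0,\quad l+\alpha>0. \tag{2.7}
$$

This set is closed under products, and each of its elements is $O(n^{-c})$.

For later use we state the first lemma for a general vector $V_t$ in (2.3). Suppose that, near $I$,

$$
f_Z(z)E[V_t^\kappa\mid Z_t=z]=\mu_\kappa(\theta(z))\quad\text{for every multi-index }\kappa, \tag{2.8}
$$

where the $\mu_\kappa$ are smooth. In model (2.1) this holds with $\theta=(m,\sigma,f_Z)$ and polynomials $\mu_\kappa$. Put $\Delta_h(z)=S_h(z)-f_Z(z)E[V_t\mid Z_t=z]$.

**Lemma 2.2.** *Assume (2.4) and (2.8), with $\theta$ scale regular with exponent $s$. Let $\psi$ be smooth with compact support and $\psi(\cdot,0)=0$. Put $M(h)=\int_I\psi(\theta(z),\Delta_h(z))\,dz$. Then:*

*(i) $\sup_{z\in I}E|\Delta_h(z)|^q=O(\delta^q)$ for every $q\ge1$.*

*(ii) $EM(h)$ differs from an element of $\mathcal P$ by a negligible term.*

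*(iii) $\operatorname{Var}M(h)=O(1/n_0)$. If the gradient of $\psi$ in its second argument vanishes whenever that argument is zero, then $\operatorname{Var}M(h)=O(\delta^2/n_0)$.*

**Proof.** Hölder continuity gives $E\Delta_h(z)=O(h^s)$. For $q\ge2$, Rosenthal's inequality bounds the centered $q$-th moment by $C(n_0h^d)^{-q/2}$. This proves (i).

For (ii), take $q$ with $\delta^q=O(1/n)$ and expand

$$
\psi(\theta,x)=\sum_{1\le|\kappa|<q}\psi_\kappa(\theta)x^\kappa+O(|x|^q).
$$

Each moment $E\Delta_h(z)^\kappa$ is a sum of products of cumulants. Put $U_\kappa(z,h)=\int_Q\mu_\kappa(\theta(z+hu))\,du$. The first cumulants are $U_\kappa(z,h)-U_\kappa(z,0)$ with $|\kappa|=1$. The mixed moments of $1\{Z_t\in z+hQ\}V_t$ are $h^dU_\kappa(z,h)$. Hence, by independence, a cumulant of order $l+1\ge2$ equals $(n_0h^d)^{-l}$ times a fixed polynomial in $h^d$ and the $U_\kappa(z,h)$.

Writing products of the $U_\kappa$ as multiple integrals, we obtain a finite sum

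$$
EM(h)=J_0(h)+\sum_{l\ge1,\ i\ge0}(n_0h^d)^{-l}h^{di}J_{l,i}(h)+O(1/n).
$$

Here $J_0$ and the $J_{l,i}$ are structure functions that do not depend on $n$. The term $J_0$ collects the products of first cumulants, so $J_0(0)=0$. Now (2.2) and (2.6) give (ii).

For (iii), let $D(z)$ be the summand of (2.3) that belongs to one pilot observation $(Z,V)$. Then $\Delta'=\Delta_h-D$ is independent of $D$, and $E|\Delta'(z)|^2=O(\delta^2)$. The variable $B=|V|1\{Z\in I+hQ\}$ has bounded moments of all orders, and

$$
\int_I|D|\le B/n_0,\qquad\sup_I|D|\le B\delta^2.
$$

Deleting $D$ therefore changes $M(h)$ by at most $CB/n_0$. Under the additional condition, the change is at most $C\int_I|D|(|\Delta'|+|D|)$. By Minkowski's inequality, applied conditionally on $D$, this has second moment $O(\delta^2/n_0^2)$. Both claims follow from the Efron–Stein inequality. $\Box$

The next lemma shows that (2.5) removes any bias from $\mathcal P$ without estimating its exponents.

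**Lemma 2.3.** *Suppose that, up to a negligible term,*

$$
\hat F_h(y)=L_n(y)+\sum_{i=1}^r\Lambda_i(y)P_i(h), \tag{2.9}
$$

*where the $\Lambda_i$ are fixed bounded functions, $P_i\in\mathcal P$, and $L_n$ is a random function not depending on $h$. Then $\hat F-L_n$ is negligible.*

**Proof.** A term (2.7) with $\alpha=ld$ has $l\ge1$ and equals $n_0^{-l}(\log h)^\nu$, so it is negligible. At $h=h_j$, every other term is a polynomial in $j$ times $2^{(ld-\alpha)j}$. Hence there are a finite set $\mathcal B\subset(0,\infty)\setminus\{1\}$ and an integer $K$, both independent of $n$, such that

$$
|\hat F_{h_j}(y)-L_n(y)-v_{n,y}(j)|\le\rho_n,\qquad v_{n,y}\in\mathcal V:=\operatorname{span}\{j\mapsto j^\nu b^j:b\in\mathcal B,\ \nu<K\},
$$

with $\rho_n$ negligible. The space $\mathcal V$ is shift invariant. Define $\omega^*$ by

$$
\sum_{i=0}^R\omega_i^*x^i=\prod_{b\in\mathcal B}\Big(\frac{x-b}{1-b}\Big)^K.
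$$

Then $\sum_i\omega_i^*=1$, and $\sum_i\omega_i^*v(i+j)=0$ for all $v\in\mathcal V$ and all $j$.

If $v\in\mathcal V$ satisfies $v(0)=\dots=v(R)$, these two identities force $v(0)=0$, and then $v=0$ by recursion. Thus $\max_{j\le R}|v(j)-v(0)|$ is a norm on the finite-dimensional space $\mathcal V$, and

$$
|v(0)|\le C\max_{j\le R}|v(j)-v(0)|,\qquad v\in\mathcal V. \tag{2.10}
$$

For large $n$ the vector $\omega^*$, padded with zeros, is admissible. Its value in (2.5) is at most $C\rho_n$, so the same holds for $\hat\omega$. Consequently $v(j)=\sum_i\hat\omega_iv_{n,y}(i+j)$, which belongs to $\mathcal V$, satisfies $|v(j)-v(0)|\le C\rho_n\log n$ for $j\le R$. By (2.10),

$$
|\hat F(y)-L_n(y)|\le|v(0)|+\rho_n\log n\le C\rho_n\log n.\qquad\Box
$$

**Theorem 2.4.** *Assume model (2.1) with (F) and (X). Let $(m,\sigma,f_Z)$ be scale regular with exponent $s$, and let $\gamma$ satisfy (2.4). Then, for some $c>0$ and uniformly in $y\in\mathbb R$,*

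$$
\hat F(y)=\frac1N\sum_{t\in\mathcal T}\Big(1\{\varepsilon_t\le y\}+f(y)\varepsilon_t+\frac{yf(y)}2(\varepsilon_t^2-1)\Big)+O_P(n^{-1/2-c}). \tag{2.11}
$$

**Proof.** We establish (2.9) with $L_n$ equal to the average in (2.11).

*Localization.* Write $e_t=a(Z_t)+(1+b(Z_t))\varepsilon_t$, where $a=(m-\hat m_h)/\hat\sigma_h$ and $b=\sigma/\hat\sigma_h-1$. Near $\theta(I)\times\{0\}$, both $a(z)$ and $b(z)$ are smooth functions of $(\theta(z),\Delta_h(z))$. They vanish when the second argument is zero.

Multiply them by a fixed smooth cutoff, equal to one near $\theta(I)\times\{0\}$, so that they have compact support and $|a|,|b|\le\frac12$. With probability tending to one this changes no residual, by Lemma 2.2(i) with large $q$, Markov's inequality and the independence of the pilot sample.

Let $E_I$ denote integration against the law of $Z_1$ given $Z_1\in I$, with the pilot sample fixed. Put

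$$
M_{ij}=E_I[a^ib^j],\qquad G(y)=E_I\Big[F\Big(\frac{y-a}{1+b}\Big)\Big].
$$

The distribution $G$ has mean $M_{10}$ and second moment $1+2M_{01}+M_{20}+M_{02}$. By Lemma 2.2(i), for every $q\ge1$,

$$
\max_hE_I(|a|+|b|)^q=O_P(k\delta^q). \tag{2.12}
$$

*Sampling error.* Let $\hat G$ and $F_N$ be the empirical distribution functions of the $e_t$ and of the $\varepsilon_t$, $t\in\mathcal T$. We claim that, for every fixed $c_1>0$,

$$
\sup_{|F(y)-F(y')|\le n^{-c_1}}\big|(\hat G-G)(y)-(F_N-F)(y')\big|\quad\text{is negligible}. \tag{2.13}
$$

Given the pilot sample, the variables

$$
1\{Z_t\in I\}\big(1\{e_t\le y\}-1\{\varepsilon_t\le y'\}-G(y)+F(y')\big)
$$

are bounded and centered. Their second moment is at most $CE_I(|a|+|b|)+|F(y)-F(y')|$. Consider the grid formed by $\pm\infty$ and the $i/n$-quantiles of both $F$ and $G$. By (2.12), Lemma A.1 applies to all pairs of grid points with $|F(y)-F(y')|\le n^{-c_1}+2/n$. Monotonicity extends its bound to all pairs in (2.13) at a cost of $2/n$.

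Apply the same lemma to $e_t-\varepsilon_t$ and $e_t^2-\varepsilon_t^2$, centered in the same way. Up to negligible terms this gives

$$
\tau_1:=\bar e-M_{10}=\bar\varepsilon,\qquad\tau_2:=\overline{e^2}-(1+2M_{01}+M_{20}+M_{02})=\overline{\varepsilon^2}-1. \tag{2.14}
$$

The right-hand sides are martingales divided by $N$, and are $O_P(n^{-1/2})$. In particular $\sup_y|F(\bar e+s_ey)-F(y)|=O_P(n^{-c})$. Hence (2.13) yields, up to a negligible term,

$$
\hat F_h(y)=F_N(y)-F(y)+G(\bar e+s_ey). \tag{2.15}
$$

*Bias.* By (F), Taylor's formula and (2.12) with $q$ large,

$$
G=F+\sum_{1\le i+j<q}M_{ij}F_{ij}
$$

up to a negligible term. The $F_{ij}$ are Schwartz functions, with $F_{10}(y)=-f(y)$ and $F_{01}(y)=-yf(y)$. So $G(\bar e+s_ey)$ may be replaced by

$$
\Lambda(M,\tau;y):=\Big(F+\sum M_{ij}F_{ij}\Big)\Big(M_{10}+\tau_1+y\sqrt{1+\tau_2+2M_{01}+M_{20}+M_{02}-(M_{10}+\tau_1)^2}\Big).
$$

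Near $(M,\tau)=0$, all derivatives of $\Lambda$ in $(M,\tau)$ are bounded uniformly in $y$. At zero,

$$
\Lambda=F(y),\qquad\frac{\partial\Lambda}{\partial\tau_1}=f(y),\qquad\frac{\partial\Lambda}{\partial\tau_2}=\frac{yf(y)}2,\qquad\frac{\partial\Lambda}{\partial M_{10}}=\frac{\partial\Lambda}{\partial M_{01}}=0.
$$

Lemma 2.2 applies to each $M_{ij}$. Uniformly in $h$, it gives $M-EM=O_P(\sqrt{k/n_0})$, and the coordinates of $M-EM$ with $i+j\ge2$ are negligible. On the segment from $(EM,0)$ to $(M,\tau)$, the gradient of $\Lambda$ differs from its value at zero by $O_P(n^{-c})$. Therefore, up to a negligible term,

$$
\Lambda(M,\tau;y)=\Lambda(EM,0;y)+f(y)\tau_1+\frac{yf(y)}2\tau_2. \tag{2.16}
$$

Finally, expand $\Lambda(EM,0;y)-F(y)$ to high order in $EM=O(\delta)$ and insert Lemma 2.2(ii). Since $\mathcal P$ is closed under products, the result is a finite sum $\sum_i\Lambda_i(y)P_i(h)$ plus a negligible term. Together with (2.14)–(2.16) this proves (2.9), and Lemma 2.3 completes the proof. $\Box$

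Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. To test $H_0:F=\Phi$ we use

$$
T_n=N\int(\hat F(y)-\Phi(y))^2\varphi(y)\,dy.
$$

Let $T_n^*$ be the classical Cramér–von Mises statistic for normality, with estimated mean and variance, computed from the unobserved $\varepsilon_t$, $t\in\mathcal T$.

**Corollary 2.5.** *Under the assumptions of Theorem 2.4, $\sqrt N(\hat F-F)$ converges weakly to a centered Gaussian process $\mathbb K$ whose covariance is that of the summands in (2.11). Under $H_0$,*

$$
\operatorname{Cov}(\mathbb K(y),\mathbb K(z))=\Phi(y\wedge z)-\Phi(y)\Phi(z)-\Big(1+\frac{yz}2\Big)\varphi(y)\varphi(z), \tag{2.17}
$$

*and $T_n$ converges in distribution to $\int\mathbb K^2\,d\Phi$. Moreover, $T_n-T_n^*=o_P(1)$ under $H_0$ and under contiguous alternatives. If $F\ne\Phi$, then $T_n\to\infty$ in probability.*

**Proof.** The event $Z_t\in I$ is determined before $\varepsilon_t$ is drawn. Hence the innovations at successive visits to $I$ are independent with law $F$. Since $N/n$ tends to a positive constant, weak convergence follows from (2.11) and the functional central limit theorem with random sample size (Pyke (1968)).

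Formula (2.17) follows from the standard normal identities $E[\varepsilon1\{\varepsilon\le y\}]=-\varphi(y)$, $E[(\varepsilon^2-1)1\{\varepsilon\le y\}]=-y\varphi(y)$, $E\varepsilon^3=0$ and $\operatorname{Var}\varepsilon^2=2$.

The proof of Theorem 2.4 with $a=b=0$ shows that the empirical distribution function of the standardized true innovations also satisfies (2.11). Hence $T_n-T_n^*=o_P(1)$ under $H_0$, and this is preserved under contiguity. The last claim follows from $\|\hat F-F\|_\infty=o_P(1)$. $\Box$

**Remark 2.6.** The test is asymptotically distribution-free. Its critical values are those of Stephens (1976) for unknown mean and variance: $0.104$, $0.126$ and $0.178$ at levels $0.1$, $0.05$ and $0.01$. In the arXiv version of Neumeyer & Selk (2012), the factor $1/2$ in (1.1) is lost when the covariance is computed. The term $-\frac12yz\varphi(y)\varphi(z)$ is therefore missing from their Theorem 2.1, which explains the different critical values there. ■

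### 2.2 Rough mean and volatility functions

We now show that scale regularity holds for typical paths of Gaussian fields, however small their Hölder exponent. Assumption (G) and examples are given in the appendix.

**Theorem 2.7.** *Let $\xi$ be a vector valued Gaussian field that satisfies (G) with exponent $H$. With probability one, $z\mapsto\Gamma(z,\xi(z))$ is scale regular with exponent $s$, simultaneously for all $0<s<H$ and all smooth $\Gamma$.*

**Proof.** It suffices to treat $\theta(z)=(z,\xi(z))$ with $r$ and $s<H$ fixed. Hölder continuity follows from (G1) and Kolmogorov's criterion. To prove (2.2), we show that all structure functions nearly satisfy one linear recursion.

*The recursion.* Choose $\eta\in(0,1)$ with $s':=H-d\eta/2>s$, and an integer $L$ with $L\min(\eta,H)\ge d+2$. Call the functions $g,g^2,\dots,g^L$, and the functions $g^{\alpha_i}(\log g)^{\nu_i}$ from (G3) with $\alpha_i\le L$, *basic*. Let $\mathcal E$ be the finite set of products of at least one and at most $L$ basic functions. Its elements have the form $g^\alpha(\log g)^\nu$ with $\alpha>0$. Put

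$$
A(x)=\prod_{\mathcal E}(x-2^{-\alpha})^{\nu+1}=\sum_{i=0}^RA_ix^i.
$$

Then $\sum_iA_iv(2^{-i}h)=0$ for every $v\in\mathcal E$ and every $h>0$.

*Exponentials.* For $\lambda=(\lambda_0,\dots,\lambda_r)$, $u\in Q^r$ and $u_0=0$, let

$$
\chi_g(z,u)=\exp\Big(\mathrm i\sum_{l=0}^r\lambda_l^\top\theta(z+gu_l)\Big),\qquad Y_h=\sum_{i=0}^RA_i\,(\chi_{2^{-i}h}-\chi_0).
$$

Here $h$ is a small power of two. By (G1),

$$
E|Y_h(z,u)|^2\le C|\lambda|^2h^{2H}. \tag{2.18}
$$

We claim that

$$
\big|E\,Y_h(z,u)\overline{Y_h(z',u')}\big|\le C(1+|\lambda|)^{2L+2}h^{d+2}\qquad\text{if }|z-z'|\ge h^{1-\eta}. \tag{2.19}
$$

Fix $g'\in[0,h]$ and let $g$ range over $h,h/2,\dots,2^{-R}h$. By Gaussianity,

$$
E\,\chi_g(z,u)\overline{\chi_{g'}(z',u')}=e^{q(g)},\qquad\operatorname{Re}q\le0.
$$

The exponent depends on $g$ through three kinds of terms:

- The mean contributes a term that is linear in $g$.
- The covariances $\Sigma(z+gu_l,z+gu_{l'})$ are expanded by (G3), with remainder $O(h^L)$.
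- The covariances $\Sigma(z+gu_l,z'+g'u'_{l'})$ involve points at distance at least $h^{1-\eta}/2$. By (G2), they equal polynomials in $g$ of degree less than $L$, up to $O(h^{\eta L})$.

Thus

$$
q(g)-q(0)=p(g)+O\big((1+|\lambda|)^2h^{d+2}\big),
$$

where $p$ is a linear combination of basic functions whose coefficients do not depend on $g$. Also, (G1) and the Cauchy–Schwarz inequality give $|q(g)-q(0)|\le C(1+|\lambda|)^2h^H$.

The exponential function has modulus at most one on the segment from $q(0)$ to $q(g)$. Taylor's formula therefore gives

$$
e^{q(g)}-e^{q(0)}=e^{q(0)}\sum_{l=1}^L\frac{p(g)^l}{l!}+O\big((1+|\lambda|)^{2L+2}h^{d+2}\big).
$$

The main term lies in the span of $\mathcal E$, so the weights $A_i$ annihilate it. Since $Y_h(z',u')$ is a fixed linear combination of variables $\chi_{g'}(z',u')$, (2.19) follows.

The pairs $(z,z')\in I^2$ not covered by (2.19) have measure $O(h^{d(1-\eta)})$. For them we use (2.18). Hence $W_j(\lambda)=\int_I\int_{Q^r}Y_{2^{-j}}\,du\,dz$ satisfies

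$$
E|W_j(\lambda)|^2\le C(1+|\lambda|)^{2L+2}\,2^{-j(d+2s')}\qquad\text{for }j\ge j_0. \tag{2.20}
$$

*General $\Psi$.* Choose $\rho$ with $2^{-(d/2+s')}<\rho\le2^{-(d/2+s)}$ that is not a root of $A$. For $K$ large enough, (2.20) shows that

$$
\sum_{j\ge j_0}\rho^{-j}\int|W_j(\lambda)|(1+|\lambda|)^{-K}\,d\lambda
$$

has finite expectation. Fix a path for which it is finite. This event does not depend on $\Psi$.

The path is bounded near $I$, so we may assume that $\Psi$ has compact support. Its Fourier transform then decreases faster than any power. By Fourier inversion, $x_j=J(2^{-j})-J(0)$ satisfies

$$
\sum_{i=0}^RA_ix_{j+i}=w_j,\qquad w_j=O(\rho^j). \tag{2.21}
$$

For a root $b$ of $A$, the equation $y_{j+1}-by_j=w_j$ has a solution of order $\rho^j$. It is $\sum_{j_0\le i<j}b^{j-1-i}w_i$ if $b<\rho$, and $-\sum_{i\ge j}b^{j-1-i}w_i$ if $b>\rho$. Treating the factors of $A$ one at a time, we obtain a solution of (2.21) of order $\rho^j$.

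The sequence $x_j$ differs from it by a solution of the homogeneous recursion, that is, by a finite combination of sequences $j^\nu2^{-\alpha j}$ with $\alpha>0$. This is (2.2). $\Box$

In an autoregression, $f_Z$ itself depends on the whole path of $\xi$. This is why we need Theorem 2.7 for all $\Gamma$ simultaneously.

**Corollary 2.8.** *Let $\xi$ satisfy (G) and let $1/(d+2H)<\gamma<1/d$. For almost every path of $\xi$ the following holds. In every model of order one that satisfies (F) and (M), and in which $(m(z),\sigma(z))=\Gamma(z,\xi(z))$ near $I$ for some smooth $\Gamma$, the conclusions of Theorem 2.4 and Corollary 2.5 are valid.*

**Proof.** Under (M), $(X_t)$ is a Markov chain with a positive continuous transition density, so compact sets are small. The function $1+x^2$ satisfies a geometric drift condition. The chain is therefore geometrically ergodic (Meyn & Tweedie (1993), Theorem 15.0.1), and its stationary version is geometrically $\beta$-mixing (Doukhan (1994), section 2.4). The same then holds for $(X_{t-1},W_t,X_t)$.

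The stationary density

$$
f_X(x)=E\Big[\frac1{\sigma(Z_1)}f\Big(\frac{x-m(Z_1)}{\sigma(Z_1)}\Big)\Big]
$$

is positive and smooth, however rough $m$ and $\sigma$ are. Hence $f_Z=f_Xf_W$ is positive and smooth near $I$, and (X) holds. Moreover, $(m,\sigma,f_Z)$ is a smooth function of $(z,\xi(z))$ there. Apply Theorems 2.7 and 2.4 with $s<H$ close enough to $H$ for (2.4) to hold. $\Box$

**Remark 2.9.** The same argument applies whenever (X) holds and $f_Z$ is a smooth function of $(z,\xi(z))$. This includes regression with independent observations and a design density that is smooth, or is itself driven by the field. Theorem 2.4 also allows $Z_t=(X_{t-1},\dots,X_{t-d})$ with $d\ge2$. In that case, however, $f_Z$ can inherit roughness from $m$ and $\sigma$. We have not proved that the triple is then scale regular. ■

### 2.3 A lower bound

The power expansion (G3) cannot simply be dropped, even for independent observations, constant volatility and stationary Gaussian fields.

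**Proposition 2.10.** *Let $0<H<\min(1,d/4)$, and let the $Z_t$ be independent and uniform on a cube. For every sequence of estimators $\tilde F_n$ there are a stationary Gaussian field $\xi$ satisfying (G1) and (G2), a constant $\sigma$, and a law $F$ satisfying (F), with the following property. For $m=\xi$, the statement $\|\tilde F_n-F\|_\infty=O_P(n^{-1/2})$ fails on a set of paths of positive probability.*

**Proof.** We trade noise variance against fine structure of the mean, as in Shen et al. (2020). We do so at all scales at once, as in Ritov & Bickel (1990).

Let $\Sigma_0$ be a smooth stationary covariance supported in the unit ball, with $\Sigma_0(0)=1$. Let $v_l=c_02^{-2Hl}$ for a small $c_0>0$. For $\vartheta\in\{0,1\}^{\mathbb N}$, let $\xi$ have covariance $\sum_l\vartheta_lv_l\Sigma_0(2^l(z-z'))$. Splitting the sum at $2^l|z-z'|=1$ gives (G1) and (G2).

Let $\sigma\varepsilon_t=B_t+\sqrt v\,\zeta_t$, with independent random signs $B_t$, standard normal $\zeta_t$, and

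$$
v=1+\sum_l(1-\vartheta_l)v_l,\qquad\sigma^2=1+v.
$$

The law $F_v$ of $\varepsilon_t$ satisfies (F). Its density at zero is $\sqrt{(1+v)/(2\pi v)}\,e^{-1/(2v)}$, which has a positive derivative in $v$. Hence $\partial_vF_v(y)\ne0$ at $v=1$ for some $y$. For small $c_0$ it follows that $\|F_v-F_{v'}\|_\infty\ge2c|v-v'|$ for all values $v,v'$ that occur.

Take $n=n_l=\lfloor2^{l(2H+d/2)}/l\rfloor$ with $l$ large, and average over the path. Given the $Z_t$ and $B_t$, the responses are Gaussian with covariance matrix at least the identity. Switching $\vartheta_l$ leaves the mean and the diagonal unchanged. It changes the other entries by $\pm v_l\Sigma_0(2^l(Z_t-Z_{t'}))$.

The squared Frobenius norm of this change bounds the conditional Kullback–Leibler divergence. Its expectation is at most $Cn_l^2v_l^22^{-ld}\le C/l^2$. If the $\vartheta_l$ are independent fair coins, the two-point argument therefore gives

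$$
P\big(\|\tilde F_{n_l}-F_v\|_\infty\ge cv_l\big)\ge\tfrac12-o(1).
$$

Since $H<d/4$, we have $\sqrt{n_l}\,v_l\to\infty$. If $\tilde F_n$ were $\sqrt n$-consistent for every $\vartheta$ and almost every path, the left-hand side would tend to zero by dominated convergence. This is a contradiction. $\Box$

## 3 Further examples

The method is not tied to distribution functions. Let $(Z_t,V_t)$ be stationary, where the first coordinate of $V_t$ is one, and put $\eta(z)=E[V_t\mid Z_t=z]$. For a function $\Gamma$ that is smooth near $\eta(I)$, consider

$$
\tau=E[\Gamma(\eta(Z_1))\mid Z_1\in I].
$$

With $\hat\eta_h=S_h/S_{h,0}$ and $\phi(x,v)=\Gamma(x)+\nabla\Gamma(x)^\top(v-x)$, the usual one-step estimator is

$$
\hat\tau_h=\frac1N\sum_{t\in\mathcal T}\phi(\hat\eta_h(Z_t),V_t).
$$

Let $\hat\tau$ be obtained from the $\hat\tau_{h_j}$ by rule (2.5), with the absolute value in place of the supremum norm.

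**Theorem 3.1.** *Let $(Z_t,V_t)$ be geometrically $\beta$-mixing with $f_Z>0$ on $I$. Assume (2.4) and (2.8), with $\theta$ scale regular with exponent $s$. Then, for some $c>0$,*

$$
\hat\tau=\frac1N\sum_{t\in\mathcal T}\phi(\eta(Z_t),V_t)+O_P(n^{-1/2-c}).
$$

**Proof.** Localize as in the proof of Theorem 2.4. Since $\phi$ is affine in $v$ and the first coordinate of $V_t$ is one,

$$
\phi(\hat\eta_h(Z_t),V_t)-\phi(\eta(Z_t),V_t)=a\big(\theta(Z_t),\Delta_h(Z_t)\big)^\top V_t,
$$

where $a$ is smooth, has compact support and vanishes when its second argument is zero. By Lemma 2.2(i) and Lemma A.1, the average of these differences over $\mathcal T$ equals $M(h)=E_I[a(\theta,\Delta_h)^\top\eta]$ up to a negligible term.

For small $\Delta_h$ the integrand is $\Gamma(\hat\eta_h)+\nabla\Gamma(\hat\eta_h)^\top(\eta-\hat\eta_h)-\Gamma(\eta)$, which vanishes to second order. By Lemma 2.2(ii) and (iii), $M(h)$ differs negligibly from an element of $\mathcal P$. The proof of Lemma 2.3 now applies without change. $\Box$

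For $V_t=(1,X_t,X_t^2)^\top$, this gives $\sqrt n$-consistent estimation of the innovation variance in the homoscedastic AR model. It also covers the first two moments of $(m/\sigma)(Z_1)$ given $Z_1\in I$. The corresponding variance measures the departure from the multiplicative structure $m=c\sigma$ on $I$.

For a binary treatment $D_t$ and a binary outcome $Y_t$, take $V_t=(1,D_t,D_tY_t,(1-D_t)Y_t)^\top$. If the propensity score stays away from zero and one, the covariate-adjusted average treatment effect on $I$ has the form $\tau$. Suppose that the propensity score, the two outcome regressions and $f_Z$ are smooth functions of a field satisfying (G). Theorems 2.7 and 3.1 then give $\sqrt n$-consistency for almost every path, whatever $H$ and $d$ are. Over Hölder balls, Robins et al. (2009) show that this rate requires average smoothness at least $d/4$.

## A Technical assumptions

**(F)** The innovation density $f$ is a Schwartz function: $\sup_y|y^if^{(j)}(y)|<\infty$ for all $i,j\ge0$.

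**(X)** The observations are strictly stationary and $\beta$-mixing with $\beta(j)\le Ce^{-cj}$. The functions $f_Z$ and $\sigma$ are positive on $I$.

**(M)** The process is stationary with $Z_t=(X_{t-1},W_t)$. The covariates $W_t$, absent if $d=1$, are independent, identically distributed and independent of the innovations. They take values in a compact subset of $\mathbb R^{d-1}$. Their density $f_W$ is smooth and positive near the projection of $I$. The density $f$ is positive. The functions $m$ and $\sigma$ are continuous, $\inf\sigma>0$, and $m^2(x,w)+\sigma^2(x,w)\le\varrho x^2+C$ for some $\varrho<1$.

**(G)** The field $\xi$ is centered and Gaussian, has finitely many coordinates, and has continuous paths on a bounded open neighbourhood of $I$. Its covariance $\Sigma(z,z')=E[\xi(z)\xi(z')^\top]$ has the following properties.

- **(G1)** $E|\xi(z)-\xi(z')|^2\le C|z-z'|^{2H}$ for some $H\in(0,1]$.
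- **(G2)** $\Sigma$ is smooth off the diagonal, and $|\partial^\kappa\Sigma(z,z')|\le C_\kappa|z-z'|^{-|\kappa|}$ for every $\kappa$.
- **(G3)** There are positive numbers $\alpha_i\to\infty$, integers $\nu_i\ge0$ and bounded functions $\Sigma_i$ such that, for every $L$,
$$
\Sigma(z+hu,z+hv)=\Sigma(z,z)+\sum_{\alpha_i\le L}\Sigma_i(z,u,v)\,h^{\alpha_i}(\log h)^{\nu_i}+O(h^L)
$$
as $h\to0$, uniformly in $z\in I$ and $u,v\in Q$.

Assumption (F) allows normal and skew-normal laws and their finite mixtures. It excludes Student laws.

For examples of (G), write $t=|z-z'|$. The powered exponential covariance $\exp(-t^\alpha)$ and the generalized Cauchy covariance $(1+t^\alpha)^{-b}$, with $0<\alpha\le2$ and $b>0$, are power series in $t^\alpha$ near zero. The Matérn covariance of index $\nu>0$ has the form $A(t^2)+t^{2\nu}B(t^2)$ with entire $A$ and $B$. For integer $\nu$ the second term has an extra factor $\log t$.

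Substituting $t=h|u-v|$ in these series gives (G3), and termwise differentiation gives (G2). Condition (G1) holds with $H=\alpha/2$ in the first two cases, and with any $H<\min(\nu,1)$ in the Matérn case. Fractional Brownian fields satisfy (G) in the same way on compact sets that avoid the origin. Condition (G) is preserved when independent fields are stacked into a vector, with $H$ the smallest of their exponents.

Finally we record the maximal inequality used above.

**Lemma A.1.** *Let $(O_t)$ be stationary and geometrically $\beta$-mixing, and let $0<c_1<\frac12$. Let $\mathcal G_n$ consist of at most $n^3$ functions $g$ with $Eg(O_1)=0$, $Eg^2(O_1)\le n^{-c_1}$ and $E|g(O_1)|^q\le C_q$ for all $q$. Then*

$$
P\Big(\max_{g\in\mathcal G_n}\Big|\sum_{t=(n_0+1)\ell}^ng(O_t)\Big|>n^{1/2-c_1/4}\Big)\to0,
$$

*uniformly over all such classes.*

**Proof.** Split the indices into residue classes modulo $\ell$. The observations in one class are within $n\beta(\ell)$ of an independent sample in total variation. For an independent sample and $q\ge4$, Rosenthal's inequality bounds the $L^q$-norm of the sum by $Cn^{(1-c_1)/2}$. By Markov's inequality, the probability in question is at most

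$$
\ell n\beta(\ell)+Cn^3\ell^{q+1}n^{-qc_1/4},
$$

which tends to zero for large $q$. $\Box$
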